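# Tight Memory–Sample Trade-offs for Testing Uniformity and Closeness in Multi-Pass Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the number of samples needed to test uniformity and closeness of distributions on $n$ symbols at distance $\varepsilon$, when the tester has $s\gtrsim\log(n/\varepsilon)$ bits of memory and makes $\ell$ passes over the samples. For uniformity, the memory limit adds $\min\{n/(\ell s\varepsilon^4),\,n/(\varepsilon^2\sqrt{\ell s})\}$ to the usual sample complexity. This improves the multi-pass lower bound $n/(\ell s\varepsilon^2)$ of Li and Lyu and answers their question on the dependence on $\varepsilon$. For closeness, the added term is $n/(\varepsilon^2\sqrt{\ell s})$ throughout. This improves the known lower bounds polynomially, even for one pass and constant $\varepsilon$. Both lower bounds follow from an interactive data processing inequality for pairs of random variables whose dependence is both weak and rare.

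## I. Introduction

Distribution testing asks how many samples are needed to decide whether an unknown distribution has a given property. Its two basic problems are uniformity testing and closeness (two-sample) testing. Both can be solved with far fewer samples than there are symbols. However, the optimal testers look for repeated symbols, so they remember most of what they read. A tester with less memory must compensate by drawing more samples or by rereading them. We ask at what rate these three resources can be exchanged.

*Related literature:* Without a memory limit, uniformity testing takes $N=\Theta(\sqrt n/\varepsilon^2)$ samples, and closeness testing takes $\Theta(\sqrt n/\varepsilon^2+n^{2/3}/\varepsilon^{4/3})$ [1]–[3]. Diakonikolas, Gouleakis, Kane and Rao [4] studied one-pass testers with $s$ bits. In certain ranges of $s$, they obtained $\tilde O(n/(s\varepsilon^4))$ samples for uniformity and $\tilde O(n/(\varepsilon^2\sqrt s))$ for closeness. Canonne and Yang [5] gave simpler testers with the second rate for both problems, using domain compression [6].

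For uniformity, [4] proves the one-pass lower bound $sN=\Omega(n/\varepsilon^2)$. It obtains the dependence $\varepsilon^{-4}$ only when $N<n^{0.9}$ and $s\ge N^2/n^{0.9}$. Meir [7] obtains this dependence for collision-based testers, conditionally on a conjecture. Li and Lyu [8] prove $\ell sN=\tilde\Omega(n/\varepsilon^2)$ for $\ell$ passes, through a hybrid argument in the style of Dinur [9]. They ask whether $\varepsilon^{-2}$ can be raised to $\varepsilon^{-4}$. For closeness, the only memory–sample lower bounds that we know of are inherited from uniformity; see [5, Table 2]. The regime of unlimited samples is studied in [10].

*Contributions:* Let $N_U$ and $N_C$ be the sample complexities of the two problems with $\ell$ passes and $s$ bits. For every $\ell\ge1$ and every $s\ge C\log(n/\varepsilon)$, we prove

$$
N_U=\tilde\Theta\Big(\frac{\sqrt n}{\varepsilon^2}+\min\Big\{\frac{n}{\ell s\,\varepsilon^4},\ \frac{n}{\varepsilon^2\sqrt{\ell s}}\Big\}\Big),\tag{1}
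$$

$$
N_C=\tilde\Theta\Big(\frac{\sqrt n}{\varepsilon^2}+\frac{n^{2/3}}{\varepsilon^{4/3}}+\frac{n}{\varepsilon^2\sqrt{\ell s}}\Big).\tag{2}
$$

The tilde hides powers of $\log(n/\varepsilon)$, which Theorems 1–3 make explicit. The main points are the following.

- The bound $\ell sN=\tilde\Omega(n/\varepsilon^4)$ asked for in [8] holds whenever $\ell s\ge\varepsilon^{-4}$. Below this threshold the second term of the minimum in (1) is the correct rate.
- Under a memory limit, closeness is polynomially harder than uniformity. For constant $\varepsilon$ and $\ell s\le\sqrt n$, the rates are $n/\sqrt{\ell s}$ and $n/(\ell s)$.
- The main tool is a data processing inequality for interactive protocols (Lemma 2). Its framework is that of Hadar, Liu, Polyanskiy and Shayevitz [11] and of Liu, Cuff and Verdú [12]. The new feature is a contraction factor that shrinks with the probability that an input is informative at all.
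- Our hybrid argument treats all pairs of adjacent blocks of one length in a single step. Their effects then add in squared distance.

The matching testers adapt those of [4], [5] to several passes.

Section II fixes the model. Section III proves the lower bounds and then the upper bounds. Section IV compares the bounds on an example, and Section V lists what remains open.

## II. Background and Problem Formulation

Throughout, $n\ge2$, $0<\varepsilon\le1/12$ and $\Lambda=\ln(n/\varepsilon)$. The uniform distribution on $[n]$ is $u$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $\mathrm{TV}$ for total variation distance, $D$ for relative entropy and $I$ for mutual information, the last two in nats. The Hellinger metric is defined by $\mathsf h^2(\alpha,\beta)=\sum_x(\sqrt{\alpha(x)}-\sqrt{\beta(x)})^2$. It satisfies $\mathsf h^2\le2$ and $\mathsf h^2(\alpha,\beta)\le D(\alpha\|\beta)$. By the Cauchy–Schwarz inequality, every bounded $f$ satisfies

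$$
(\mathbb E_\alpha f-\mathbb E_\beta f)^2\le2\,\mathsf h^2(\alpha,\beta)\,(\mathbb E_\alpha f^2+\mathbb E_\beta f^2).\tag{3}
$$

**Definition 1 (Streaming tester).** An *$(\ell,s)$-tester* reads a sequence of $N$ inputs $\ell$ times in the same order. It keeps a state in $\{0,1\}^s$, with a fixed initial value. Each new state is an arbitrary function of the old state, the current input, its position, the pass number, and a random string independent of the inputs. The tester accepts or rejects according to its final state and the random string.

**Problem $\mathcal P$:** Determine the least number of inputs with which an $(\ell,s)$-tester solves each of the following tasks with error probability at most $1/3$.

- *Uniformity* ($N_U$). The inputs are i.i.d. from a distribution $p$ on $[n]$. Accept if $p=u$, and reject if $\mathrm{TV}(p,u)\ge\varepsilon$.
- *Closeness* ($N_C$). The inputs are i.i.d. pairs from $p\otimes q$. Accept if $p=q$, and reject if $\mathrm{TV}(p,q)\ge\varepsilon$.

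**Remark 1.** The random string is not charged to the memory, which only strengthens the lower bounds. Our testers store all random bits that they reuse. The closeness lower bound also covers any fixed interleaving of samples from $p$ and $q$, since a tester may ignore one member of each pair.

We use two published results.

**Fact 1 ([2], [3]).** Even with unlimited memory, $N_U\ge c\sqrt n/\varepsilon^2$ and $N_C\ge c(\sqrt n/\varepsilon^2+n^{2/3}/\varepsilon^{4/3})$.

**Fact 2 ([13]).** Closeness on $d$ symbols at distance $\eta$ can be tested with error probability $1/100$ from $O(d^{2/3}\eta^{-4/3}+\sqrt d\,\eta^{-2})$ samples, as follows. Take two batches from each distribution, with sizes chosen independently of the data. Form their histograms $F,F'$ and $G,G'$, and compare the integer

$$
\sum_{i=1}^d\big(|F_i-G_i|+|F'_i-G'_i|-|F_i-F'_i|-|G_i-G'_i|\big)\tag{4}
$$

with a threshold that does not depend on the data.

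The lower bounds rest on two further notions. All alphabets below are countable.

**Definition 2 (Rectangular channel).** A Markov kernel from pairs $(x,y)$ to outputs $r$ is *rectangular* if it has the form $f_r(x)g_r(y)$ with $f_r,g_r\ge0$.

**Definition 3 (Weak pair).** Let $P(x,y)=\mu(x)\mu(y)(1+\kappa(x,y))$ be a law with both marginals equal to $\mu$. It is *$(\rho,v)$-weak* if there is a function $w$ on the support of $\mu$ such that

$$
\kappa(x,y)^2\le w(x)w(y),\qquad 0\le w\le\rho,\qquad \mathbb E_\mu w\le v.
$$

Since both marginals are $\mu$, we always have

$$
\sum_y\mu(y)\kappa(x,y)=0,\qquad\sum_x\mu(x)\kappa(x,y)=0.\tag{5}
$$

In our applications, $x$ and $y$ record the occurrences of one symbol, or one pair of symbols, in two parts of the stream. For short parts, $x$ is usually empty, and $v$ is much smaller than $\rho$.

## III. The Memory–Sample Trade-off

### A. Data Processing for Weak Pairs

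Let $(X,Y)$ have a bounded density with respect to the product of its marginals. Let $R$ be the output of a rectangular channel, with $I(X,Y;R)<\infty$. Denote the law of $(X,Y,R)$ by $\mathbb P_1$. Denote by $\mathbb P_0$ the law obtained when $X$ and $Y$ are made independent and the same channel is applied.

For a list $S$ of these variables, $D_S$ is the relative entropy of its law under $\mathbb P_1$ with respect to its law under $\mathbb P_0$. All these relative entropies are finite. Mutual information always refers to $\mathbb P_1$. Put

$$
\Delta=I(X;Y)-I(X;Y\mid R).
$$

The use of $\Delta$ to bound $D_R$ comes from [11].

**Lemma 1.** We have $D_R\le\Delta\le D_{XR}+D_{YR}$ and

$$
I(X,Y;R)=\Delta+I(X;R\mid Y)+I(Y;R\mid X).\tag{6}
$$

*Proof:* Under $\mathbb P_0$, the variables $X$ and $Y$ are independent given $R$, because the channel is rectangular. Thus the ratio

$$
\frac{\mathbb P_e(x,y,r)\,\mathbb P_e(r)}{\mathbb P_e(x,r)\,\mathbb P_e(y,r)}
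$$

equals $1$ for $e=0$. Divide the ratio for $e=1$ by the ratio for $e=0$, and take the $\mathbb P_1$-expectation of the logarithm. This gives

$$
I(X;Y\mid R)=D_{XYR}+D_R-D_{XR}-D_{YR}.
$$

Since $D_{XYR}=D_{XY}=I(X;Y)$, we get $\Delta=D_{XR}+D_{YR}-D_R$. The first claim follows from $0\le D_R\le\min\{D_{XR},D_{YR}\}$.

Expanding $I(X;Y,R)$ in two ways gives $\Delta=I(X;R)-I(X;R\mid Y)$. The chain rule then gives (6). ∎

The next lemma is the central step. Conditioning on one output $r$ can make both inputs informative, so the factor $v$ cannot be gained separately for each $r$. We control such outputs on average, by an identity reminiscent of the rectangle arguments for set disjointness [14].

**Lemma 2.** If the law of $(X,Y)$ is $(\rho,v)$-weak, then

$$
\Delta\le4800\,\rho v\,I(X,Y;R).
$$

*Proof:* We may assume $v=\mathbb E_\mu w$, so that $v\le\rho$. By (6), we may also assume $\rho v\le1/4800$. Let $\alpha$ and $\beta$ be the conditional laws of $X$ and $Y$ given $R$ under $\mathbb P_0$. Define the following functions of $R$:

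$$
A=\mathbb E_\alpha w,\qquad B=\mathbb E_\beta w,\qquad h_X=\mathsf h^2(\alpha,\mu),\qquad h_Y=\mathsf h^2(\beta,\mu).
$$

*Step 1: a chi-square bound.* The likelihood ratio of $(X,R)$ is $1+\sum_y\beta(y)\kappa(X,y)$. Hence

$$
D_{XR}\overset{(a)}\le\mathbb E_0\Big[\Big(\sum_y(\beta(y)-\mu(y))\kappa(X,y)\Big)^2\Big]
\overset{(b)}\le2\,\mathbb E_0[w(X)(B+v)h_Y]
=2\,\mathbb E_0[A(B+v)h_Y].
$$

Step $(a)$ bounds relative entropy by chi-square divergence and uses (5). Step $(b)$ uses (3) and Definition 3.

Let $G$ be the event that both $A>2v$ and $B>2v$. Outside $G$, we have $A(B+v)\le4\rho v$, since $A,B,v\le\rho$. On $G$, we have $A\le2(A-v)$, $B+v\le3(B-v)$ and $h_Y\le2$. Therefore

$$
D_{XR}\le8\rho v\,\mathbb E_0h_Y+24\,\mathbb E_0[(A-v)(B-v)\mathbf 1_G].\tag{7}
$$

*Step 2: the contribution of $G$.* Under $\mathbb P_0$, the inputs are independent, and they are also independent given $R$. Consequently

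$$
\mathbb E_0[(A-v)(B-v)]=\mathbb E_0[(w(X)-v)(w(Y)-v)]=0.\tag{8}
$$

It therefore suffices to bound $|A-v|\,|B-v|$ outside $G$. By (3) and $w^2\le\rho w$, we have $(A-v)^2\le2\rho(A+v)h_X$. It follows that

$$
(A-v)^2\le6\rho v\,h_X\ \ \text{if }A\le2v,\qquad A-v\le6\rho\,h_X\ \ \text{if }A>2v.
$$

The same holds for $B$ and $h_Y$. If $A,B\le2v$, then $|A-v||B-v|\le3\rho v(h_X+h_Y)$. If $A>2v\ge B$, then $|B-v|\le v$, and the product is at most $6\rho v\,h_X$. The remaining case is symmetric. By (8),

$$
\mathbb E_0[(A-v)(B-v)\mathbf 1_G]\le6\rho v\,\mathbb E_0[h_X+h_Y].
$$

Adding (7) to its counterpart for $D_{YR}$, we obtain

$$
D_{XR}+D_{YR}\le300\,\rho v\,\mathbb E_0[h_X+h_Y].\tag{9}
$$

*Step 3: return to $\mathbb P_1$.* With superscripts denoting marginals, $\mathbb E_0h_X=\mathsf h^2(\mathbb P_0^{XR},\mu\otimes\mathbb P_0^R)$. Apply the triangle inequality through $\mathbb P_1^{XR}$ and $\mu\otimes\mathbb P_1^R$:

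$$
\sqrt{\mathbb E_0h_X}\le\sqrt{D_{XR}}+\sqrt{I(X;R)}+\sqrt{D_R}.
$$

Thus $\mathbb E_0h_X\le8D_{XR}+2I(X,Y;R)$, and likewise for $Y$. Substituting in (9) gives

$$
D_{XR}+D_{YR}\le2400\rho v\,(D_{XR}+D_{YR})+1200\rho v\,I(X,Y;R).
$$

Since $2400\rho v\le1/2$, we get $D_{XR}+D_{YR}\le2400\rho v\,I(X,Y;R)$. Lemma 1 completes the proof. ∎

The bound extends to many independent pairs, with no dependence on their number. This is the tensorization argument of [11], [12], which we give in the form that we need.

**Lemma 3.** Let $(X_i,Y_i)$, $i=1,\dots,d$, be independent $(\rho,v)$-weak pairs, and write $X=(X_i)$ and $Y=(Y_i)$. Let $\Pi$ be a function of $(X,Y)$ with at most $2^b$ values, each of whose level sets is a product set. Then making $X$ and $Y$ independent changes the law of $\Pi$ by at most $100\sqrt{\rho vb}$ in total variation.

*Proof:* Put $\eta=4800\rho v$. By Pinsker's inequality, it suffices to show $D_\Pi\le4\eta b\ln2$. Lemma 1 gives $D_\Pi\le I(X,Y;\Pi)\le b\ln2$, so we may assume $\eta\le1/2$.

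Let $S_i=(X_{<i},Y_{>i})$, $R_i=(\Pi,S_i)$ and $\Delta_i=I(X_i;Y_i)-I(X_i;Y_i\mid R_i)$. The chain rule gives

$$
I(X;Y\mid\Pi)=\sum_iI(X_i;Y\mid\Pi,X_{<i})\ge\sum_iI(X_i;Y_i\mid R_i).
$$

Since $I(X;Y)=\sum_iI(X_i;Y_i)$, Lemma 1 yields $D_\Pi\le\sum_i\Delta_i$.

Consider the channel that takes $(x_i,y_i)$, samples all other pairs, and outputs $R_i$. Given $S_i$, the vectors $X_{>i}$ and $Y_{<i}$ are independent. So if $\{\Pi=\tau\}=E_\tau\times F_\tau$, the channel outputs $(\tau,\sigma)$ with probability

$$
\mathbb P(S_i=\sigma)\ \mathbb P(X\in E_\tau\mid S_i=\sigma,X_i=x_i)\ \mathbb P(Y\in F_\tau\mid S_i=\sigma,Y_i=y_i).
$$

This channel is rectangular. Moreover, $I(X_i,Y_i;R_i)\le b\ln2$, because $S_i$ is independent of $(X_i,Y_i)$. Lemma 2, identity (6) and $\eta\le1/2$ now give

$$
\Delta_i\le2\eta\,\big[I(X_i;R_i\mid Y_i)+I(Y_i;R_i\mid X_i)\big].
$$

Finally,

$$
\sum_iI(X_i;R_i\mid Y_i)=\sum_iI(X_i;\Pi\mid X_{<i},Y_{\ge i})\overset{(a)}\le\sum_iI(X_i;\Pi\mid X_{<i},Y)=I(X;\Pi\mid Y)\le b\ln2.
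$$

Step $(a)$ holds because $Y_{<i}$ is independent of $X_i$ given $(X_{<i},Y_{\ge i})$. The other sum is bounded in the same way, with the order of the indices reversed. ∎

### B. From Streams to Rectangles

Let $N=2^J$, and let $W$ be a random array with $m$ rows and $N$ columns. Suppose that its rows are i.i.d. and that the entries of each row are exchangeable. Let $W^\circ$ be an array of independent entries, each with the law of an entry of $W$. For $0\le j<J$, let $P_j$ be the joint law of two adjacent segments of length $2^j$ in one row of $W$.

**Lemma 4.** Suppose that each $P_j$ is within total variation $\delta_j$ of a $(\rho_j,v_j)$-weak law with the same marginals. Consider an $(\ell,s)$-tester whose inputs are whole columns. Its acceptance probabilities on $W$ and $W^\circ$ differ by at most

$$
\sum_{j=0}^{J-1}\Big(\frac{mN}{2^{j+1}}\,\delta_j+100\sqrt{\frac{\ell sN}{2^j}\,\rho_jv_j}\Big).
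$$

*Proof:* By averaging, we may fix the random string. Cut the columns into consecutive blocks of length $2^j$. Let $W^{(j)}$ be the array in which these blocks are independent, each with its law in $W$. Then $W^{(J)}=W$ and $W^{(0)}=W^\circ$ in law.

To compare $W^{(j+1)}$ with $W^{(j)}$, let $X$ consist of all odd-numbered blocks of length $2^j$, and let $Y$ consist of all even-numbered ones. In $W^{(j+1)}$, the pair $(X,Y)$ consists of $d=mN/2^{j+1}$ independent pairs with law $P_j$. In $W^{(j)}$, the variables $X$ and $Y$ have the same marginals and are independent. Replacing $P_j$ by its weak approximation costs at most $d\delta_j$.

Let $\Pi$ list the state at the end of every block in every pass. It has $\ell sN/2^j$ bits and determines the verdict. The event $\Pi=\tau$ occurs exactly when every block, in every pass, carries the state that $\tau$ prescribes at its start to the state that $\tau$ prescribes at its end. Each such condition involves only $X$ or only $Y$, so the level sets of $\Pi$ are product sets. Apply Lemma 3 and sum over $j$. ∎

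**Remark 2.** Separating one pair of blocks at a time would put the factor $N/2^j$ outside the square root. Having it inside is what produces the dependence $\varepsilon^{-4}$ below.

### C. Lower Bound for Uniformity

In both applications, an entry of $W$ is a pair $(W^+,W^-)$ of nonnegative integers. We regard these as numbers of *points* with signs $+$ and $-$. The first application is a Poisson form of Paninski's construction [2].

**Lemma 5.** Let $N$ be a power of two, and put $L=\ln(20nN)$. If an $(\ell,s)$-tester solves uniformity with $N$ samples, then

$$
\varepsilon^2\sqrt{\ell s}\,\Big(L^2\sqrt{N/n}+\sqrt L\,N/n\Big)\ge c.
$$

*Proof:* Let $m=\lfloor n/2\rfloor$ and $\theta=5\varepsilon$. We may assume $\theta^2N/m\le1$, since otherwise the claim is immediate.

*Step 1: the array.* Draw independent uniform signs $z_1,\dots,z_m$. Given these, let the $W^\pm_{i,t}$ be independent Poisson variables with means $(1\pm\theta z_i)/(2m)$. The number of points in a column is then Poisson with mean $1$.

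We turn each column into one sample. If the column has points, choose one uniformly and report its row and sign. Otherwise, report a uniform element of $[m]\times\{+,-\}$. Identify this set with $[2m]$. If $n$ is odd, replace the report by the symbol $n$ with probability $1/n$. These choices are part of the random string, so they agree across passes.

Given $z$, the samples obtained from $W$ are i.i.d. Their law is at distance

$$
\frac{2m}{n}\cdot\frac{(1-e^{-1})\theta}{2}\ge\varepsilon
$$

from $u$. The samples obtained from $W^\circ$ are independent and uniform. Hence the two acceptance probabilities differ by at least $1/3$.

*Step 2: weakness.* Fix $j$ and put $\lambda=2^j/m$, so that $\lambda\theta^2\le1$. For a row segment $x$ of length $2^j$, let $S(x)$ be the sum of the signs of its points. If $\mu$ is the law of the segment, its law given the hidden sign $z$ is $\mu(x)(1+za(x))$, where

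$$
a(x)=\tanh\big(S(x)\operatorname{artanh}\theta\big),\qquad|a(x)|\le\min\{1,\theta|S(x)|\}.
$$

Therefore $P_j(x,y)=\mu(x)\mu(y)(1+a(x)a(y))$.

Given $z$, the variable $S$ is a difference of independent Poisson variables, with mean $z\lambda\theta$ and variance $\lambda$. Thus

$$
\mathbb E_\mu a^2\le\theta^2(\lambda+\lambda^2\theta^2)\le2\lambda\theta^2=:v_j.
$$

Given $z$, the logarithmic moment generating function of $S-z\lambda\theta$ is at most $\lambda t^2$ for $|t|\le1$. Let $\bar\lambda=\max\{\lambda,L\}$. Chernoff's bound with $t=\sqrt{L/\bar\lambda}$, together with $\lambda\theta\le\sqrt{L\bar\lambda}$, gives

$$
\mu(a^2>\rho_j)\le2e^{-L},\qquad\text{where }\rho_j:=9\theta^2L\bar\lambda.
$$

Put $a'=a\,\mathbf 1\{a^2\le\rho_j\}$. Exchanging the two signs preserves $\mu$ and negates $a'$, so $\mathbb E_\mu a'=0$. Hence $\mu(x)\mu(y)(1+a'(x)a'(y))$ is a law with marginals $\mu$. It is $(\rho_j,v_j)$-weak with $w=(a')^2$, and it is within $\delta_j=2e^{-L}$ of $P_j$.

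*Step 3: summation.* Lemma 4 gives

$$
\frac13\le2mNe^{-L}+C\theta^2\sqrt{\frac{\ell sNL}{m}}\ \sum_{j<J}\sqrt{\max\{2^j/m,\,L\}}.
$$

The first term is at most $1/20$. The sum is at most $J\sqrt L+3\sqrt{N/m}$. Since $J\le2L$ and $m\ge n/3$, the claim follows. ∎

**Theorem 1.** For all $\ell,s\ge1$,

$$
N_U\ge c\Big(\frac{\sqrt n}{\varepsilon^2}+\min\Big\{\frac{n}{\ell s\,\varepsilon^4\Lambda^4},\ \frac{n}{\varepsilon^2\sqrt{\ell s\Lambda}}\Big\}\Big).
$$

*Proof:* The first term comes from Fact 1. For the second, we may assume $N_U\le n/\varepsilon^2$. Pad the stream with ignored samples so that its length is a power of two, which at most doubles it. Then $L\le C\Lambda$, and one of the two terms in Lemma 5 is at least $c/2$. ∎

### D. Lower Bound for Closeness

We use the mixture of heavy and light symbols that is standard for closeness [1], [15]. Lemma 4 cannot usefully be applied to it directly, since the heavy symbols create strong dependence under both hypotheses. Revealing them is no better, since the tester could then discard them. We instead reveal the union of the heavy symbols and the light symbols that repeat. On this set, the stream is a small perturbation of one with independent entries.

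**Theorem 2.** For all $\ell,s\ge1$,

$$
N_C\ge c\Big(\frac{\sqrt n}{\varepsilon^2}+\frac{n^{2/3}}{\varepsilon^{4/3}}+\frac{n}{\varepsilon^2\sqrt{\ell s}\,\Lambda^2}\Big).
$$

*Proof:* By Fact 1, only the last term needs proof, and we may assume $N_C\le n/\varepsilon^2$. Pad the stream so that its length $N$ is a power of two with $N\ge4096$. This changes the length by at most a constant factor. Let $m=n-1$.

A closeness tester also tests uniformity, with the samples of $q=u$ taken from the random string. If $N>m/2$, then $\sqrt{N/n}\le2N/n$, and Lemma 5 gives the claim. So assume $N\le m/2$, and put

$$
\theta=12\varepsilon,\qquad\omega=\frac Nm,\qquad\gamma=\theta\omega\le\frac12,\qquad\xi=\frac{11\gamma^2}{\omega}=\frac{11\theta^2N}{m}.
$$

We may assume $\xi\le1/2$, since otherwise $N\ge cn/\varepsilon^2$.

*Step 1: the two arrays.* Each of the $m$ rows is independently *heavy* with probability $\omega$, and *light* otherwise. Row $i$ receives rates $r_i^\pm$ as follows.

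- A heavy row has $r_i^\pm=1/2$ under both hypotheses.
- A light row has $r_i^\pm=\gamma/2$ under hypothesis $0$.
- A light row has $r_i^\pm=\gamma(1\pm z_i)/2$ under hypothesis $1$, where $z_i$ is an independent uniform sign.

Given the rates, the $W^\pm_{i,t}$ are independent Poisson variables with means $r_i^\pm/N$.

Each column gives a pair of samples. The first is the row of a uniformly chosen positive point, or the symbol $n$ if there is none. The second is obtained in the same way from the negative points. Given the rates, these pairs are i.i.d. from some $p\otimes q$, where

$$
p(i)=\frac{1-e^{-T}}{T}\cdot\frac{r_i^+}{N}\quad(i\le m),\qquad T=\frac1N\sum_ir_i^+.
$$

The first factor is read as $1$ if $T=0$. Under hypothesis $0$, we have $p=q$.

Under hypothesis $1$, we have $\mathbb ET\le1$ and $r_i^+\le1/2$, so $\operatorname{Var}T\le1/(2N)$. The number of light rows with $z_i=1$ has mean at least $m/4$ and variance at most $m/4$. By Chebyshev's inequality, except with probability $1/(2N)+100/m<1/50$, we have $T\le2$ and there are at least $m/5$ such rows. Since $q$ vanishes on them,

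$$
\mathrm{TV}(p,q)\ge\frac{1-e^{-2}}{2}\cdot\frac m5\cdot\frac\gamma N\ge\varepsilon.
$$

The acceptance probabilities under the two hypotheses therefore differ by at least $3/10$.

*Step 2: active rows.* Call a row *active* if it is heavy or contains at least two points. Let $Q$ be the law of a heavy row, and let $\nu_e$ be the law of a light row under hypothesis $e$. Under both $\nu_0$ and $\nu_1$, the number of points is Poisson with mean $\gamma$, and a lone point has a uniform position and sign. Thus $\nu_0$ and $\nu_1$ agree on rows with at most one point.

It follows that the set of active rows and the contents of the inactive rows have the same joint law under both hypotheses. We condition on them and build them into the tester. If $\pi$ is the probability of being active, the active rows are then i.i.d. with the exchangeable law $M_e$ given by

$$
\pi M_e=\omega Q+(1-\omega)\,\nu_e\,\mathbf 1\{\text{at least two points}\}.\tag{10}
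$$

At a row with $k\ge2$ points, $d\nu_e/dQ\le\exp(1)\,(2\gamma)^k\le11\gamma^2$. So $dM_e/dQ$ takes values in $[\omega/\pi,(1+\xi)\omega/\pi]$. This interval contains $1$, because $M_e$ and $Q$ are probability measures. Hence

$$
(1+\xi)^{-1}\le\frac{dM_e}{dQ}\le1+\xi.\tag{11}
$$

*Step 3: weakness.* Fix $e$ and $j$, and write the law of two adjacent segments under $M_e$ as $\mu(x)\mu(y)(1+\kappa(x,y))$. The bounds (11) pass to all marginals, and the entries are independent under $Q$. Therefore

$$
(1+\xi)^{-3}\le1+\kappa\le(1+\xi)^3,\qquad\text{so}\qquad|\kappa|\le5\xi=:\rho.
$$

Let $\varnothing$ be the segment without points, and put $\lambda=1-\mu(\varnothing)$. By (11), $\lambda\le\frac32\cdot2^j/N\le\frac34$. Let $\zeta=\min\{1,4\lambda\}$. Solving (5) for the term at $\varnothing$, once and then twice, gives

$$
|\kappa(x,\varnothing)|\le\rho\zeta,\qquad|\kappa(\varnothing,y)|\le\rho\zeta,\qquad|\kappa(\varnothing,\varnothing)|\le\rho\zeta^2.
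$$

We can thus take $w(\varnothing)=\rho\zeta^2$ and $w=\rho$ elsewhere. Then $\mathbb E_\mu w\le5\rho\lambda$, so the pair is $(\rho,\,8\rho2^j/N)$-weak.

Apply Lemma 4 with $\delta_j=0$. Under either hypothesis, making all entries of the active rows independent changes the acceptance probability by at most $C\xi\sqrt{\ell s}\,\log_2N$.

*Step 4: the two independent arrays.* By (10), $\pi(M_0-M_1)=(1-\omega)(\nu_0-\nu_1)$. The laws of a single entry under $\nu_0$ and $\nu_1$ agree on entries with at most one point. Under either law, an entry has two or more points with probability at most $\gamma^2/(2N^2)$. So the laws of a single entry under $M_0$ and $M_1$ are within total variation $\gamma^2/(2\pi N^2)$.

The expected number of entries in active rows is $\pi mN$. On average over the conditioning, the two independent arrays are therefore within total variation $m\gamma^2/(2N)\le\xi$.

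Combining the four steps, $3/10\le C\xi\sqrt{\ell s}\,\log_2N$. Since $\xi\le C\varepsilon^2N/n$ and $\log_2N\le C\Lambda$, we obtain $N\ge cn/(\varepsilon^2\sqrt{\ell s}\,\Lambda)$. ∎

### E. Matching Testers (Algorithm 1)

We use two statistics, each a sum whose terms can be divided among the passes. The first follows the domain compression approach of [5], [6].

**Lemma 6.** For every integer $1\le k\le n$, closeness and uniformity can be tested in $\ell$ passes with $O(\lceil k/\ell\rceil\Lambda)$ bits and

$$
O\Big(\frac{n^{2/3}}{\varepsilon^{4/3}}+\frac{n}{\varepsilon^2\sqrt k}\Big)
$$

samples.

*Proof:* Split $[n]$ into $k$ groups of size at most $2n/k$. Draw four-wise independent uniform signs $\sigma_x$ from a seed of $O(\log n)$ bits. Let $\phi$ map $x$ to the pair formed by its group and $\sigma_x$.

Suppose that $f=p-q$ has $\|f\|_1\ge2\varepsilon$, and let $f_g$ be its restriction to group $g$. Put

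$$
U=\sum_g\Big|\sum_{x\in g}\sigma_xf(x)\Big|,\qquad V=\sum_g\|f_g\|_2\ge\varepsilon\sqrt{2k/n}.
$$

Each inner sum in $U$ has second moment $\|f_g\|_2^2$ and fourth moment at most $3\|f_g\|_2^4$. Hölder's inequality gives $\mathbb EU\ge V/\sqrt3$, and Minkowski's inequality gives $\mathbb EU^2\le V^2$. By the Paley–Zygmund inequality, with probability at least $1/12$,

$$
\mathrm{TV}(\phi(p),\phi(q))\ge\frac U2\ge\frac{V}{4\sqrt3}\ge\frac\varepsilon5\sqrt{\frac kn}=:\eta.
$$

Apply Fact 2 with $d=2k$ to the mapped samples. Run thirty independent copies on disjoint samples, and reject if any copy rejects. The two error probabilities are at most $0.3$ and $(1-0.99/12)^{30}<0.1$. The sample bound follows by substituting $\eta$.

Each pass computes $\lceil2k/\ell\rceil$ terms of (4) for each copy and adds them to a running total. For uniformity, set $q=u$ and generate the histograms of $\phi(u)$ one count at a time. Each count is binomial given the number of samples not yet assigned. ∎

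The second statistic is the bipartite collision count of [4]. We analyze it in the range that (1) requires.

**Lemma 7.** Let $C_0$ be a sufficiently large constant. Suppose that $M\ge k\ge C_0\varepsilon^{-4}$ and $kM\ge C_0n\varepsilon^{-4}$. For independent samples $X_1,\dots,X_k,Y_1,\dots,Y_M$ from $p$, put

$$
Z=\frac{n}{kM}\sum_{i\le k}\sum_{t\le M}\mathbf 1\{X_i=Y_t\}.
$$

Accepting exactly when $Z\le1+\varepsilon^2$ solves uniformity.

*Proof:* If $p=u$, the indicators are pairwise independent. Then $\mathbb EZ=1$ and $\operatorname{Var}Z\le n/(kM)\le\varepsilon^4/C_0$, and Chebyshev's inequality applies.

Now let $\mathrm{TV}(p,u)\ge\varepsilon$. For a function $0\le g\le p$, retain each $Y_t$ independently with probability $g(Y_t)/p(Y_t)$. Let $Z_g\le Z$ be the statistic that counts only the retained samples. Conditioning on the $X_i$ gives

$$
\mathbb EZ_g=n\sum_xp(x)g(x),\qquad
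\operatorname{Var}Z_g\le\frac{\operatorname{Var}_p(ng)}{k}+\frac{n^2}{M}\sum_xg(x)\Big(p(x)^2+\frac{p(x)}k\Big).\tag{12}
$$

Put $\Gamma=\|p\|_2^2$.

*Case 1: $\Gamma\ge1/k+2/n$.* Take $g=p$. Then $\mathbb EZ=n\Gamma\ge2$. Using $\sum_xp(x)^3\le\Gamma^{3/2}$ and $M\ge k$ in (12), we get

$$
\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\frac2{\sqrt k}+\frac{n}{kM}.
$$

This is small for large $C_0$, so Chebyshev's inequality gives rejection with probability at least $2/3$.

*Case 2: $\Gamma<1/k+2/n$.* Take $g=\min\{p,3/n\}$, and write $d_x=np(x)-1$. Since $\sum_xd_x=0$,

$$
\Theta:=\mathbb EZ_g-1=\frac1n\sum_x\psi(d_x),\qquad\psi(d)=\begin{cases}d^2,&d\le2,\\ d+2,&d>2.\end{cases}
$$

We have $\psi(d)\ge2\varepsilon|d|-\varepsilon^2$ and $\frac1n\sum_x|d_x|\ge2\varepsilon$, so $\Theta\ge3\varepsilon^2$. Also,

$$
\operatorname{Var}_p(ng)\le\frac1n\sum_x(1+d_x)\min\{d_x,2\}^2\le4\Theta.
$$

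By (12),

$$
\operatorname{Var}Z_g\le\frac{4\Theta}k+\frac{6n}{kM}+\frac6M\le\frac{3\Theta^2}{C_0}.
$$

Thus $Z\ge Z_g\ge1+\Theta/2>1+\varepsilon^2$ with probability at least $2/3$. ∎

**Theorem 3.** If $s\ge C\Lambda$, then for every $\ell\ge1$,

$$
N_U\le C\Big(\frac{\sqrt n}{\varepsilon^2}+\min\Big\{\frac{n\Lambda}{\ell s\,\varepsilon^4},\ \frac{n\sqrt\Lambda}{\varepsilon^2\sqrt{\ell s}}\Big\}\Big),\qquad
N_C\le C\Big(\frac{\sqrt n}{\varepsilon^2}+\frac{n^{2/3}}{\varepsilon^{4/3}}+\frac{n\sqrt\Lambda}{\varepsilon^2\sqrt{\ell s}}\Big).
$$

Together with Theorems 1 and 2, this proves (1) and (2).

*Proof:* We analyze Algorithm 1 below. In either branch it stores $O(1+K/\ell)$ numbers of $O(\Lambda)$ bits. These fit in $s$ bits when $c_0$ is small and $s\ge C\Lambda$. The closeness bound is Lemma 6 with $k=\min\{K,n\}$.

For uniformity, suppose first that $k=\min\{K,n\}\le\varepsilon^{-4}$. Then

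$$
\frac{n}{\varepsilon^2\sqrt k}\ge\max\Big\{n,\frac{\sqrt n}{\varepsilon^2}\Big\}\ge\frac{n^{2/3}}{\varepsilon^{4/3}},
$$

so Lemma 6 uses $O(n/(\varepsilon^2\sqrt k))$ samples. If $k=n$, this is $O(\sqrt n/\varepsilon^2)$. If $k=K$, then $n/(\varepsilon^2\sqrt K)$ is also at most $n/(K\varepsilon^4)$, as required.

Otherwise, $k_0=\min\{K,\sqrt n/\varepsilon^2\}$ satisfies $\varepsilon^{-4}\le k_0\le n/(k_0\varepsilon^4)$. Hence the hypotheses of Lemma 7 hold, and the number of samples is $O(n/(k_0\varepsilon^4))=O(\sqrt n/\varepsilon^2+n/(K\varepsilon^4))$. In this case $n/(K\varepsilon^4)\le n/(\varepsilon^2\sqrt K)$, which completes the proof. ∎

**Algorithm 1: Multi-pass tester**

1. **Input:** $n,\varepsilon,\ell,s$ and the task. Set $K=\lfloor c_0\ell s/\Lambda\rfloor$ for a small constant $c_0$.
2. **If** the task is closeness, or $\min\{K,n\}\le\varepsilon^{-4}$, run the tester of Lemma 6 with $k=\min\{K,n\}$ and stop.
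3. Set $k_0=\min\{K,\sqrt n/\varepsilon^2\}$, $k=\lceil C_0k_0\rceil$ and $M=\lceil C_0n/(k_0\varepsilon^4)\rceil$.
4. Divide the first $k$ positions into $\ell$ groups of size at most $\lceil k/\ell\rceil$.
5. **For** each pass, store the samples of the next group. Add their number of collisions with the samples in positions $k+1,\dots,k+M$ to a counter.
6. Accept if the counter is at most $(1+\varepsilon^2)kM/n$, and reject otherwise.

## IV. Illustrating Example

Take $\varepsilon=n^{-1/16}$, at least two passes, and $\ell s=n^\beta$ with $s\ge C\Lambda$. The table gives the exponent of $n$ in the number of samples, ignoring logarithmic factors. The earlier lower bounds combine [8] with Fact 1. The exact exponents come from (1) and (2).

| $\beta$ | Uniformity, earlier lower bound | Uniformity, exact | Closeness, earlier lower bound | Closeness, exact |
|---|---|---|---|---|
| $1/8$ | $1$ | $17/16$ | $1$ | $17/16$ |
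| $1/4$ | $7/8$ | $1$ | $7/8$ | $1$ |
| $1/2$ | $5/8$ | $3/4$ | $3/4$ | $7/8$ |
| $5/8$ | $5/8$ | $5/8$ | $3/4$ | $13/16$ |
| $3/4$ | $5/8$ | $5/8$ | $3/4$ | $3/4$ |

The two problems are equally hard up to $\beta=1/4$, where $\ell s=\varepsilon^{-4}$. Beyond this point, counting collisions is more efficient than compression for uniformity. Theorem 2 rules out a corresponding improvement for closeness.

Uniformity reaches its unconstrained exponent at $\beta=5/8$, and closeness at $\beta=3/4$. In this example, a sample-optimal tester for either problem must therefore have $\ell s$ as large as its number of samples, up to logarithmic factors.

## V. Conclusion and Future Work

We have determined the trade-off between samples, memory and passes for uniformity and closeness testing, up to logarithmic factors. In both problems, memory and passes enter only through their product. The lower bounds come from one statement about arrays with independent rows (Lemma 4), which may apply to other testing problems.

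The exact logarithmic factors remain open. Our losses come from the sum over block lengths in Lemma 4 and the truncation in Lemma 5. The proof also needs every pass to read the samples in the same order, so it does not cover a closeness tester that advances through two separate streams at speeds of its choice.

## References

[1] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White, "Testing that distributions are close," in *FOCS*, 2000.

[2] L. Paninski, "A coincidence-based test for uniformity given very sparsely sampled discrete data," *IEEE Transactions on Information Theory*, vol. 54, no. 10, 2008.

[3] S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant, "Optimal algorithms for testing closeness of discrete distributions," in *SODA*, 2014.

[4] I. Diakonikolas, T. Gouleakis, D. M. Kane, and S. Rao, "Communication and memory efficient testing of discrete distributions," in *COLT*, 2019, arXiv:1906.04709.

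[5] C. L. Canonne and J. Q. Yang, "Simpler distribution testing with little memory," arXiv:2311.01145, 2023.

[6] J. Acharya, C. L. Canonne, Y. Han, Z. Sun, and H. Tyagi, "Domain compression and its application to randomness-optimal distributed goodness-of-fit," in *COLT*, 2020.

[7] U. Meir, "Comparison graphs: A unified method for uniformity testing," in *ITCS*, 2021, arXiv:2012.01882.

[8] Q. Li and X. Lyu, "Multi-pass streaming lower bounds for uniformity testing," arXiv:2511.03960, 2025.

[9] I. Dinur, "On the streaming indistinguishability of a random permutation and a random function," in *EUROCRYPT*, 2020.

[10] T. Berg, O. Ordentlich, and O. Shayevitz, "On the memory complexity of uniformity testing," in *COLT*, 2022, arXiv:2206.09395.

[11] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *STOC*, 2019.

[12] J. Liu, P. Cuff, and S. Verdú, "Secret key generation with limited interaction," *IEEE Transactions on Information Theory*, vol. 63, no. 11, 2017.

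[13] I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles, and E. Price, "Optimal testing of discrete distributions with high probability," in *STOC*, 2021.

[14] A. A. Razborov, "On the distributional complexity of disjointness," *Theoretical Computer Science*, vol. 106, no. 2, 1992.

[15] I. Diakonikolas and D. M. Kane, "A new approach for testing properties of discrete distributions," in *FOCS*, 2016.
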